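\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\Rot}{\mathsf R}
\newcommand{\diff}{\mathrm d}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title[Breakdown and non-convergence of \textit{c}-rectified flow]{Breakdown and Non-convergence of the \textit{c}-Rectified Flow for Gaussian and Log-concave Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

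\begin{document}

\begin{abstract}
The \textit{c}-rectified flow seeks the optimal transport map by repeated regression onto gradient fields. Its known convergence guarantees assume that the iterates exist and stay regular. We show that these assumptions, and convergence itself, can fail for two nondegenerate Gaussians started from the independent coupling. In every dimension $d\ge4$, the second round is ill-posed on an open set of covariance pairs. In every dimension $d\ge7$, there are pairs for which each round has a unique smooth solution and the training loss tends to zero, but the cost stays bounded away from the optimum. For a standard Gaussian source and a strongly log-concave target with condition number $\kappa$, we find the exact threshold in every dimension $d\ge3$: one rectification is guaranteed to give a straight coupling if and only if $\kappa\le e^{4\pi}$. More generally, exactly $\lceil(\log\kappa)/4\pi\rceil$ time windows are needed, in the worst case, to make the flow straight on each window. Above the threshold, the marginals of the second round may admit no locally Lipschitz velocity field.
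\end{abstract}

\maketitle

\section{Introduction}

Rectified flow \cite{LGL} fits a velocity field to the segments that join coupled samples, and then replaces the coupling by the endpoints of the fitted flow. The \textit{c}-rectified flow \cite{Liu} restricts the fit to gradient fields. Each round keeps both marginals and lowers the quadratic cost, and Liu asked whether the cost decreases to its optimal value. Hertrich, Chambolle and Delon \cite{HCD} showed that it need not when the starting coupling is chosen badly. Their examples leave open the case of most interest: well-behaved marginals and an independent start.

Wang, Xu, Liu and Zhou \cite{WXLZ} recently gave strong evidence for convergence in this case. They prove that the iteration reaches optimal transport when its potentials satisfy uniform regularity and integrability bounds. For Gaussian marginals they obtain an exponential rate, provided that every iterate is rectifiable, and they verify this proviso in the plane. For a standard Gaussian source and a strongly log-concave target, they show that the first iterate is straight whenever the condition number of the target is below $e^{4\pi}$.

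Three questions remain. Do the iterates exist for Gaussians of higher dimension? If they can be continued, do they always approach optimal transport? Is the constant $e^{4\pi}$ merely a by-product of the proof? The answer to each question is no. The common cause is that the first flow, although its velocity is a gradient, can turn a direction through half a revolution.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{The iteration can break down between Gaussians.} For $d\ge4$ and an open set of covariance pairs, the first iterate has negative eigenvalues. All trajectories of the second round then reach a hyperplane at the same instant, and the velocity is unbounded (Theorem~\ref{thm:breakdown}).

\item \textbf{The iteration can miss optimal transport between Gaussians.} The trajectories have a unique smooth continuation through such an instant. For $d\ge7$ we exhibit covariance pairs for which the continued iteration runs forever and all its limit points are non-optimal (Theorem~\ref{thm:nonconv}).

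\item \textbf{The constant $e^{4\pi}$ is exact.} For $d\ge3$ it is the largest condition number that guarantees one-step straightness. We also determine the exact number of straight pieces needed at every condition number (Theorem~\ref{thm:windows}). Above the threshold, the regularity hypothesis of \cite[Theorem~2.1]{WXLZ} can fail at the first iterate (Theorem~\ref{thm:caustic}).
\end{itemize}

Both constructions use auxiliary coordinates to steer a plane. For Gaussians, the conditional covariance of two coordinates can follow a polygon even though the full covariance follows a segment, up to scale. For log-concave targets, one coordinate acts as a clock and presents a prescribed curve of Hessians to two others.

\subsection{Related Works}

The counterexamples of \cite{HCD} include fixed points with disconnected interpolations and the non-rectifiable coupling $X_1=-X_0$. There the bad coupling is the input. Here the algorithm produces it from independent Gaussians. Chambolle and Hertrich \cite{CH} develop a weak notion of rectification and study limit points of reflow with minibatch optimal transport. The Gaussian formulas for ordinary rectified flow appear in \cite{HCD,MKW,WXLZ}.

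Lee, Lin and Fanti \cite{LLF} argue that one reflow nearly straightens trajectories in practice. Sufficient conditions for exact straightness are given in \cite{BRSR,WXLZ}. Pham, Roy, Rinaldo and Sarkar \cite{PRRS} study both straightness and its failure, as well as approximate straightness. We know of no earlier sharp threshold. Straightening on separate time windows was proposed in \cite{PeRFlow}. From a standard Gaussian source, the first iterate is the map of Kim and Milman \cite{KM}, which is in general not optimal \cite{LS}.

We borrow several ideas. The planar rotation formula and the angular upper bound are from \cite{WXLZ}. The flow along a covariance path is Uhlmann's parallel transport \cite{Uhl}. That products of positive definite matrices can rotate goes back to Ballantine \cite{Bal}, and was studied for Gaussian transport in \cite{AG}. Giving some coordinates a small weight in order to obtain a triangular map is the device of Carlier, Galichon and Santambrogio \cite{CGS}. The last step in the proof of Theorem~\ref{thm:nonconv} is a mountain-pass argument.

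\subsection{Organization}
Section~\ref{sec:background} defines the iteration and its smooth continuation. Section~\ref{sec:gaussian} states the Gaussian results and Section~\ref{sec:logconcave} the log-concave ones. All proofs are in the appendices.

\subsection{Notations}
The cost is quadratic throughout. We write $JF$ for a Jacobian, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb S^d_{++}$ for the positive definite matrices, and $\Rot_\theta$ for the planar rotation by $\theta$. For a map or matrix $T$, put $T_t=(1-t)\id+tT$. For $0<m<M$, let $\cC_m^M$ be the set of laws on $\R^d$ with density proportional to $e^{-V}$, where $V\in C^2$ and $mI\preceq\nabla^2V\preceq MI$.

\section{Background}\label{sec:background}

\subsection{Rectified and \textit{c}-Rectified Flow}
Given a coupling $(X_0,X_1)$ of $P$ and $Q$, set $X_t=(1-t)X_0+tX_1$ and
\begin{equation}\label{eq:loss}
\mathcal L(v)=\int_0^1\E\|X_1-X_0-v_t(X_t)\|^2\,\diff t .\end{equation}
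Rectified flow minimizes $\mathcal L$ over all fields, and \textit{c}-rectified flow minimizes it over gradient fields. The next coupling is $(Z_0,Z_1)$, where $\dot Z_t=v_t(Z_t)$ and $Z_0\sim P$. A coupling is \textit{c-rectifiable} if the minimizer exists, is locally bounded, and gives a well-posed ODE. In that case $Z_t$ has the law of $X_t$. We always start from $P\otimes Q$ and write $T^{(k)}$ for the map produced by round $k$.

\subsection{Gaussian Couplings and Smooth Continuation}
Let $P=\N(0,\Sigma_0)$ and $Q=\N(0,\Sigma_1)$ with $\Sigma_0,\Sigma_1\succ0$. Consider a jointly Gaussian coupling and put $\Sigma_t=\Cov(X_t)$. Whenever $\Sigma_t\succ0$, the minimizing gradient field is $x\mapsto G_tx$, where $G_t$ is the unique symmetric solution of
\begin{equation}\label{eq:lyap}
G_t\Sigma_t+\Sigma_tG_t=\dot\Sigma_t ;
\end{equation}
see \cite[Lemma~E.2]{WXLZ}. For any smooth positive definite path $\Sigma_t$, we call the solution of $\dot\cT_t=G_t\cT_t$, $\cT_0=I$, the \emph{lift} of the path. It is the only smooth path with $\cT_0=I$, $\cT_t\Sigma_0\cT_t^\top=\Sigma_t$ and $\dot\cT_t\cT_t^{-1}$ symmetric.

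The first iterate $T^{(1)}$ is the endpoint of the lift of $(1-t)^2\Sigma_0+t^2\Sigma_1$. It always exists, has positive determinant, and is continuous in $(\Sigma_0,\Sigma_1)$. In later rounds the coupling is $X_1=TX_0$. Then $\Sigma_t=T_t\Sigma_0T_t^\top$ may be singular at finitely many \emph{collapse times}. We call $T$ \emph{continuable} if $T_t$ has rank at least $d-1$ for every $t\in[0,1]$.

\begin{lemma}[Smooth continuation]\label{lem:continuation}
Let $X_0=L_0\xi$ and $X_1=L_1\xi$, with $\xi\sim\N(0,I_d)$ and $L_0,L_1$ invertible. Put $T=L_1L_0^{-1}$ and $L_t=(1-t)L_0+tL_1$.
\begin{enumerate}[label=(\roman*)]
\item The coupling is \textit{c}-rectifiable if and only if $T$ has no negative eigenvalue.
\item If $T$ is continuable, there is a unique skew-symmetric $K_t$ such that
\begin{equation}\label{eq:K}
L_t^\top L_tK_t+K_tL_t^\top L_t=L_1^\top L_0-L_0^\top L_1 .
\end{equation}
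Let $\dot O_t=K_tO_t$ and $O_0=I$. Then $Z_t=L_tO_tL_0^{-1}Z_0$ is the only $C^\infty$ curve from $Z_0$ that solves $\dot Z_t=G_tZ_t$ away from the collapse times. If $Z_0\sim P$, then $Z_t$ has the law of $X_t$.
\item If $T$ is continuable, then $K_\tau$ and $O_\tau$ are continuous in $(L_0,L_1,\tau)$, the minimal loss is $\int_0^1\|L_tK_t\|_F^2\,\diff t$, and for every $\tau\in[0,1]$,
\begin{equation}\label{eq:descent}
\|L_1O_\tau-L_0\|_F^2\le\|L_1-L_0\|_F^2-\int_0^\tau\|L_tK_t\|_F^2\,\diff t .
\end{equation}
\end{enumerate}
\end{lemma}

The \emph{smoothly continued iteration} replaces $L_1$ by $L_1O_1$ in each round. It is the usual iteration whenever the latter is defined. The proof of Lemma~\ref{lem:continuation} is given in Appendix~\ref{app:background}.

\section{Failure of \textit{c}-Rectified Flow: Gaussian Case}\label{sec:gaussian}

\subsection{Breakdown of the Second Round}
In dimension two, every iterate is \textit{c}-rectifiable \cite[Proposition~E.4]{WXLZ}. Two more dimensions are enough to change this.

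\begin{theorem}[Breakdown on an open set]\label{thm:breakdown}
For every $d\ge4$ there is a nonempty open set of pairs $(\Sigma_0,\Sigma_1)\in(\mathbb S_{++}^d)^2$ for which $T^{(1)}$ has two simple negative eigenvalues. For these pairs, the coupling $(X_0,T^{(1)}X_0)$ is not \textit{c}-rectifiable.
\end{theorem}

For ordinary rectified flow between Gaussians, the first iterate always has positive eigenvalues \cite[Proposition~3.4]{WXLZ}. The breakdown is therefore caused by the gradient constraint.

\subsection{Non-convergence to Optimal Transport}
One might hope that a collapse is only a technical nuisance, removed by continuing the trajectories smoothly. Our main result shows otherwise.

\begin{theorem}[Non-convergence between Gaussians]\label{thm:nonconv}
For every $d\ge7$ there are $\beta>0$ and a continuous path $[0,1]\ni p\mapsto(\Sigma_0^p,\Sigma_1^p)\in(\mathbb S_{++}^d)^2$ with the following properties.
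\begin{enumerate}[label=(\roman*)]
\item For every $p$, the smoothly continued iteration from the independent coupling is defined in every round.
\item For some $p$, its iterates satisfy
\[
\E\|T^{(k)}X_0-X_0\|^2\ge W_2^2(P,Q)+\beta\qquad\text{for all }k\ge1 .
\]
For this $p$ the minimal losses tend to zero, and every limit point of $(T^{(k)})$ is a symmetric matrix with at least two negative eigenvalues.
\end{enumerate}
Both properties persist, with the same $\beta$, for every continuous path that is uniformly close enough to this one.
\end{theorem}

The last sentence says that the bad pairs form a barrier that nearby paths cannot avoid. Each iterate is continuous in the pair. Hence, for every $k$, an open set of pairs still has excess cost above $\beta/2$ after $k$ rounds.

Both theorems are proved in Appendix~\ref{app:gaussian}. We make two coordinates much smaller than the others, so that they evolve by the lift of their conditional covariance. We then lead this covariance around a polygon with $N$ edges, at the price of $N-1$ further coordinates. Three edges produce negative eigenvalues. Six edges produce a rotation, relative to the optimal map, that passes through $\pi$ as the polygon varies. The cost forms a ridge at that angle, and a continuous descent cannot move the whole family off the ridge.

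\begin{remark}[Relation to the positive results]
Theorems~2.1 and~3.11 of \cite{WXLZ} are conditional and are not contradicted. Their hypotheses, however, do not follow from Gaussianity. The proof of \cite[Proposition~E.7]{WXLZ} takes $T^{(k)}_t$ to be invertible for all covariance pairs, which is false for $d\ge4$. The plug-in map in \cite[Algorithm~3]{WXLZ} also cannot always be obtained as the limit of the iteration.
\end{remark}

\begin{remark}[Scope]\label{rmk:scope}
Theorem~\ref{thm:nonconv} concerns the smooth continuation. Continuations with kinks also exist, and we make no claim about them or about noise injection. We do not claim non-convergence on a set of positive measure, and $\beta$ is small compared with $W_2^2(P,Q)$. The examples are badly conditioned, and to some extent they must be: breakdown in round two forces the extreme eigenvalues of $\Sigma_0^{-1}\Sigma_1$ to have ratio at least $e^{4\pi}$ (Appendix~\ref{app:upper}). Whether breakdown occurs for $d=3$ remains open.
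\end{remark}

\section{Failure of \textit{c}-Rectified Flow: Log-concave Case}\label{sec:logconcave}

Now let $P=\N(0,I_d)$, $Q\in\cC_m^M$ and $\kappa=M/m$. The velocity of the first round is a gradient, so rectified and \textit{c}-rectified flow agree in that round. Let $\Phi_t$ be its flow and $T=\Phi_1$.

\subsection{The Exact Straightness Threshold}
Call a window $[s,t]$ \emph{straight} if, for every $r\in[0,1]$, the map $(1-r)\id+r\,\Phi_t\circ\Phi_s^{-1}$ is injective and has a nonsingular Jacobian everywhere. Rectifying the coupling of $\Phi_s(X_0)$ and $\Phi_t(X_0)$ then has zero loss, and a single Euler step crosses the window exactly. Let $\nu(Q)$ be the least number of straight windows into which $[0,1]$ can be divided. The windows may depend on $Q$.

\begin{theorem}[Exact number of straight windows]\label{thm:windows}
For every $d\ge3$ and $0<m<M$,
\[
\max_{Q\in\cC_m^M}\nu(Q)=\Big\lceil\frac{\log\kappa}{4\pi}\Big\rceil .
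\]
In particular, the first iterate is straight for every $Q\in\cC_m^M$ if and only if $\kappa\le e^{4\pi}$. It is monotone for every $Q\in\cC_m^M$ if and only if $\kappa\le e^{2\pi}$.
\end{theorem}

The upper bound holds in every dimension, with windows that depend only on $m$ and $M$. Apart from the boundary cases, it follows from the argument of \cite[Theorem~3.6]{WXLZ}. The new content is the matching lower bound.

\subsection{Loss of Regularity Above the Threshold}

\begin{theorem}[Crossing and loss of regularity]\label{thm:caustic}
Let $d\ge3$ and $\kappa>e^{4\pi}$. There is a $Q\in\cC_m^M$, whose potential differs from an isotropic quadratic by a function in $C_c^\infty(\R^d)$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For the coupling $(X_0,T(X_0))$, the infimum of \eqref{eq:loss} over all fields is positive.
\item The laws $(T_t)_\#P$, $t\in[0,1]$, are not the marginals of a solution of $\dot Z_t=u_t(Z_t)$ for any field $u$ that is locally bounded and locally Lipschitz in space, uniformly in $t$.
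\end{enumerate}
\end{theorem}

By (ii), the second round cannot have a potential with locally bounded Hessian, as \cite[Theorem~2.1]{WXLZ} requires. Both theorems are proved in Appendix~\ref{app:logconcave}. The crossings that we construct lie far in the tail of $P$, so the loss in (i) is small. The construction needs a third coordinate, and the threshold for $d=2$ remains open.

\subsection*{Statement on AI use}
This paper was written by an AI system. Its proofs do not rely on numerical computation.

\appendix

\section{Proof of Section~\ref{sec:background}}\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:continuation}]
(i) The matrix $T_t$ is singular for some $t\in[0,1]$ exactly when $T$ has a negative eigenvalue. If there is none, $G_t$ is smooth on $[0,1]$. Otherwise \eqref{eq:lyap} gives $\tr G_t=\frac12\frac{\diff}{\diff t}\log\det\Sigma_t$, which is unbounded near a collapse time. At the other times $X_t$ has a positive density, so the minimizer is determined almost everywhere. It is therefore not locally bounded.

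(ii) Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $L_t^\top L_t$. On skew-symmetric matrices, the left side of \eqref{eq:K} is an operator with eigenvalues $\lambda_i+\lambda_j$, $i<j$. These are positive because at most one $\lambda_i$ vanishes. Hence $K_t$ exists, is unique, and is analytic in $(L_0,L_1,t)$. The same holds for $O_t\in SO(d)$.

Write $\dot L=L_1-L_0$. Equation~\eqref{eq:K} says that $L_t^\top(\dot L+L_tK_t)$ is symmetric. Thus $\widetilde L_t=L_tO_t$ satisfies $\widetilde L_t\widetilde L_t^\top=\Sigma_t$, and away from the collapse times the matrix
\[
\dot{\widetilde L}_t\widetilde L_t^{-1}=(\dot L+L_tK_t)L_t^{-1}
\]
is symmetric. It solves \eqref{eq:lyap}, so it equals $G_t$. This gives existence and the marginals.

Between collapse times, every solution has the form $\widetilde L_tw$ with $w$ constant. Suppose that $\widetilde L_tw$ and $\widetilde L_tw'$ join smoothly at a collapse time. The analytic function $\widetilde L_t(w-w')$ then vanishes to infinite order there. It vanishes identically, so $w=w'$.

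(iii) The residual of the regression is $(\dot L-G_tL_t)\xi=-L_tK_t\xi$, which gives the loss. Symmetric and skew-symmetric matrices are orthogonal, so
\[
\|\dot L\|_F^2=\|\dot L+L_tK_t\|_F^2+\|L_tK_t\|_F^2 .
\]
The path $t\mapsto L_tO_{\min(t,\tau)}$ joins $L_0$ to $L_1O_\tau$, and the integral of its squared speed is the right side of \eqref{eq:descent}. Jensen's inequality proves \eqref{eq:descent}.
\end{proof}

\section{Proof of Section~\ref{sec:gaussian}}\label{app:gaussian}

Write $d=n+2$, split matrices into blocks of sizes $n$ and $2$, and set $D_\eps=\diag(I_n,\eps I_2)$.

\subsection{Technical Preparation}

\begin{lemma}[Reduction to the conditional covariance]\label{lem:split}
Let $A_t$, $t\in[0,1]$, be a smooth positive definite path, and let $\cT_t^\eps$ be the lift of $D_\eps A_tD_\eps$. As $\eps\to0$,
\[
D_\eps^{-1}\cT_t^\eps D_\eps=\begin{pmatrix}B_t&0\\ *&F_t\end{pmatrix}+O(\eps^2).
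\]
Here $B_t$ is the lift of $(A_t)_{11}$, and $F_t$ is the lift of the Schur complement
\[
\Gamma_t=(A_t)_{22}-(A_t)_{21}(A_t)_{11}^{-1}(A_t)_{12}.
\]
The error is uniform over paths that depend smoothly on a parameter in a compact interval.
\end{lemma}

\begin{proof}
For $\eta\ge0$, let $\mathfrak g_\eta$ be the space of matrices
\[
G=\begin{pmatrix}S_{11}&\eta S_{12}\\ S_{21}&S_{22}\end{pmatrix},\qquad S=S^\top .
\]
Conjugating \eqref{eq:lyap} by $D_\eps$ shows that $D_\eps^{-1}\cT_t^\eps D_\eps$ is the flow of the $G_t\in\mathfrak g_{\eps^2}$ that solves
\begin{equation}\label{eq:lyapeta}
G_tA_t+A_tG_t^\top=\dot A_t .
\end{equation}
Every element of $\mathfrak g_\eta$ has real spectrum. For $\eta>0$ it is similar to a symmetric matrix, and for $\eta=0$ it is block triangular with symmetric diagonal blocks. On the other hand, $GA+AG^\top=0$ makes $A^{-1/2}GA^{1/2}$ skew-symmetric, and a skew-symmetric matrix with real spectrum is zero.

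So \eqref{eq:lyapeta} is a nonsingular linear system for $S$ at every $\eta\ge0$. Its solution and the associated flow are smooth in $\eta$, including at $\eta=0$. This gives the error term.

At $\eta=0$ the flow $\cT_t$ is block lower triangular, and $\cT_tA_0\cT_t^\top=A_t$. Its diagonal blocks therefore satisfy $B_t(A_0)_{11}B_t^\top=(A_t)_{11}$ and $F_t\Gamma_0F_t^\top=\Gamma_t$. Their generators $S_{11}$ and $S_{22}$ are symmetric, so they are the stated lifts.
\end{proof}

The \emph{shape} of a nonzero positive semidefinite $2\times2$ matrix is
\[
z(\Gamma)=x+iy=\frac{\Gamma_{11}-\Gamma_{22}+2i\Gamma_{12}}{\tr\Gamma}.
\]
It lies in the closed unit disk. The shapes of the nonnegative combinations of two matrices fill the segment between their shapes. If $v=(\cos\varphi,\sin\varphi)^\top$, then $z(vv^\top)=e^{2i\varphi}$. The one-form
\[
\omega=\frac{x\,\diff y-y\,\diff x}{2\big(1+\sqrt{1-x^2-y^2}\big)}
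\]
is continuous on the closed disk. The first assertion below is from the proof of \cite[Proposition~E.4]{WXLZ}.

\begin{lemma}[Planar rotation]\label{lem:planar}
The lift of a smooth path $\Gamma_t\in\mathbb S^2_{++}$ ends at $\Gamma_1^{1/2}\Rot_\Theta\Gamma_0^{-1/2}$, where $\Theta$ is the integral of $\omega$ along $z(\Gamma_t)$. For $0<\vartheta<\pi/2$, the integral of $\omega$ along the chord from $e^{2i\varphi}$ to $e^{2i(\varphi+\vartheta)}$ equals
\[
\vartheta-\frac\pi2(1-\cos\vartheta).
\]
\end{lemma}

\begin{proof}
Write $F_t\Gamma_0^{1/2}=\Gamma_t^{1/2}\Rot_{\Theta_t}$ with $\Theta_0=0$. Where $z\ne0$, this matrix has a local decomposition $L=\Rot_\varphi\diag(s_1,s_2)\Rot_{-\psi}$, with $\Theta_t=\varphi-\psi$ and $z=|z|e^{2i\varphi}$. Symmetry of $L^\top\dot L$ gives
\[
\dot\psi=\frac{2s_1s_2}{s_1^2+s_2^2}\,\dot\varphi=\sqrt{1-|z|^2}\,\dot\varphi .
\]
Since $x\dot y-y\dot x=2|z|^2\dot\varphi$, we get $\dot\Theta_t=\omega(\dot z)$. Both sides vanish on intervals where $z=0$, so by continuity the identity holds for all $t$.

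The form $\omega$ is rotation invariant, so we may take the chord to be $x=\cos\vartheta$, $y=\sin\vartheta\sin u$. Its integral is
\[
\frac{\cos\vartheta}2\int_{-\pi/2}^{\pi/2}\Big(1-\frac1{1+\sin\vartheta\cos u}\Big)\diff u
=\frac{\cos\vartheta}2\Big(\pi-\frac{\pi-2\vartheta}{\cos\vartheta}\Big).\qedhere
\]
\end{proof}

\subsection{A Gaussian Pair that Traces a Polygon}

Fix $2\le N\le n+1$, $\vartheta\in(0,\pi/2)$, $\delta\in(0,1)$ and $\Lambda>1$. Let $v_j=(\cos j\vartheta,\sin j\vartheta)^\top$, and put
\[
S_j=v_jv_j^\top\quad(0<j<N),\qquad
S_j=v_jv_j^\top+\delta^2(I-v_jv_j^\top)\quad(j=0,N).
\]
Let $\Theta^*\in(-\pi,\pi]$ maximize $\tr(S_0^{1/2}S_N^{1/2}\Rot_{\Theta^*})$. By polar decomposition it is unique, and $S_0^{1/2}S_N^{1/2}\Rot_{\Theta^*}$ is symmetric positive definite. Since $\tr(S_0^{1/2}S_N^{1/2})>0$, we have $|\Theta^*|<\pi/2$, and $\Theta^*$ is smooth in $\vartheta$. Define
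\[
E_0=\begin{pmatrix}I_n&0\\0&S_0^{1/2}\end{pmatrix},\qquad
E_1=\begin{pmatrix}a&0\\ b&e\end{pmatrix},\qquad
e=\Lambda^{-N/2}S_N^{1/2}\Rot_{\Theta^*}.
\]
Here $a$ is diagonal. For $j<N$, its $j$th entry is $\Lambda^{-j}$ and the $j$th column of $b$ is $\Lambda^{-j/2}v_j$. Any remaining entries of $a$ are one, and any remaining columns of $b$ are zero. Our covariances are
\begin{equation}\label{eq:pair}
\Sigma_0=D_\eps E_0E_0^\top D_\eps,\qquad \Sigma_1=D_\eps E_1E_1^\top D_\eps .
\end{equation}

\begin{proposition}[The first iterate]\label{prop:first}
For the pair \eqref{eq:pair}, as $\eps\to0$,
\begin{equation}\label{eq:first}
D_\eps^{-1}T^{(1)}D_\eps=\begin{pmatrix}a&0\\ *&\Lambda^{-N/2}S_N^{1/2}\Rot_\Theta S_0^{-1/2}\end{pmatrix}+O(\eps^2),
\end{equation}
locally uniformly in $\vartheta$. The real number $\Theta=\Theta(\vartheta,\delta,\Lambda)$ is continuous in $\vartheta$, and
\begin{equation}\label{eq:Theta}
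\lim_{\delta\to0}\lim_{\Lambda\to\infty}\Theta=N\vartheta-\frac{N\pi}2(1-\cos\vartheta).
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:split} to $A_t=(1-t)^2E_0E_0^\top+t^2E_1E_1^\top$. The upper block is diagonal, so its lift ends at $a$. With $s=t^2/(1-t)^2$, the Schur complement is
\[
\Gamma_t=(1-t)^2\big[S_0+s\,b(I+sa^2)^{-1}b^\top+s\,ee^\top\big]=(1-t)^2\sum_{j=0}^Nf_j(s)S_j,
\]
where
\[
f_0=1,\qquad f_j(s)=\frac{\Lambda^js}{\Lambda^{2j}+s}\quad(0<j<N),\qquad f_N(s)=\Lambda^{-N}s .
\]
Lemma~\ref{lem:planar} now gives \eqref{eq:first}, with $\Theta$ the integral of $\omega$ along $z(\Gamma_t)$.

Cut $[0,\infty)$ at $\Lambda^2,\Lambda^4,\dots,\Lambda^{2N-2}$ into intervals $I_1,\dots,I_N$. On $I_j$ we have
\[
f_i\le\frac2\Lambda f_{j-1}\quad(i<j-1),\qquad f_i\le\frac2\Lambda f_j\quad(i>j).
\]
The ratio $f_j/f_{j-1}$ increases on $I_j$ from at most $2/\Lambda$ to at least $\Lambda/2$. As $\Lambda\to\infty$, the curve $z(\Gamma_t)$ therefore converges uniformly, after reparametrization, to the polygon with vertices $z(S_0),\dots,z(S_N)$.

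The coordinates of the curve are rational functions of $s$ of degree at most $N$, with values in $[-1,1]$. Its length is thus bounded independently of $\Lambda$. Integrals of a continuous one-form converge along uniformly convergent curves of bounded length. Hence $\Theta$ converges to the integral of $\omega$ along the polygon. As $\delta\to0$, the vertices tend to $e^{2ij\vartheta}$, and Lemma~\ref{lem:planar} gives \eqref{eq:Theta}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:breakdown}}

Take $N=3$, which is allowed when $d\ge4$, and take $\cos\vartheta=2/5$. The matrix $F=S_3^{1/2}\Rot_\Theta S_0^{-1/2}$ has determinant one. As $\delta\to0$, we have $S_3^{1/2}\to v_3v_3^\top$ and $\delta S_0^{-1/2}\to ww^\top$, where $w=(0,1)^\top$. Also
\[
\tr(v_3v_3^\top\Rot_\Theta ww^\top)=\sin(3\vartheta)\sin(3\vartheta-\Theta).
\]
By \eqref{eq:Theta}, $3\vartheta-\Theta$ tends to $9\pi/10$. Since $\sin3\vartheta=(4\cos^2\vartheta-1)\sin\vartheta$,
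\[
\lim_{\delta\to0}\lim_{\Lambda\to\infty}\delta\tr F=-\frac9{25}\sin\vartheta\,\sin\frac{9\pi}{10}<0 .
\]
Fix $\delta$ small and then $\Lambda$ large so that $\tr F<-2$. Then $F$ has two distinct negative eigenvalues, while those of $a$ are positive.

Simple real eigenvalues of a real matrix persist under small perturbations. By \eqref{eq:first}, $T^{(1)}$ has two simple negative eigenvalues for small $\eps$. By continuity, the same holds on a neighborhood of that covariance pair. Lemma~\ref{lem:continuation}(i) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:nonconv}}

\medskip\noindent\textbf{Step 1: A family whose rotation passes through $\pi$.}
Take $N=6$, which is allowed when $d\ge7$, and let
\[
\cos\vartheta=\frac{6+p}{10},\qquad p\in[0,1].
\]
Then $6\vartheta\in(3\pi/2,2\pi)$. In particular, $S_6$ is not a multiple of $S_0$. As $\delta\to0$, the function $\phi\mapsto\tr(S_0^{1/2}S_6^{1/2}\Rot_\phi)$ tends uniformly to $\cos(6\vartheta)\cos(6\vartheta-\phi)$. Hence $\Theta^*\to6\vartheta-2\pi$. By \eqref{eq:Theta}, the angle $\theta_p=\Theta-\Theta^*$ satisfies
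\[
\lim_{\delta\to0}\lim_{\Lambda\to\infty}\theta_p=\pi(3\cos\vartheta-1).
\]
This limit is $4\pi/5$ at $p=0$ and $11\pi/10$ at $p=1$. Fix $\delta$ and $\Lambda$ so that
\begin{equation}\label{eq:ends}
0<\theta_0<\pi<\theta_1<2\pi .
\end{equation}
From now on, implicit constants are independent of $p$ and $\eps$.

Each $U\in SO(d)$ defines a coupling of the pair \eqref{eq:pair}, through $L_0=D_\eps E_0$ and $L_1=D_\eps E_1U$. Its cost is $C_p(U)=\|L_1-L_0\|_F^2$. The first iterate corresponds to $U_1(p)=E_1^{-1}D_\eps^{-1}T^{(1)}D_\eps E_0$. A block triangular orthogonal matrix is block diagonal, so \eqref{eq:first} gives
\begin{equation}\label{eq:U1}
U_1(p)=\diag(I_n,\Rot_{\theta_p})+O(\eps^2).
\end{equation}

\medskip\noindent\textbf{Step 2: A region of continuable couplings.}
Let $\rho(U)$ be the Frobenius norm of the first $n$ rows of $U-I$, and let $\mathcal U=\{U\in SO(d):\rho(U)\le\rho_0\}$. If $\rho_0$ is small, the polar factor of $U_{22}$ is a rotation on $\mathcal U$. Its angle defines a continuous map $\theta:\mathcal U\to\R/2\pi\mathbb Z$, and
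\[
U=\diag(I_n,\Rot_{\theta(U)})+O(\rho(U)).
\]
For $U=\diag(I_n,\Rot_\phi)$, the matrix $(1-t)E_0+tE_1U$ is block lower triangular with an invertible upper block. Its lower block $(1-t)S_0^{1/2}+te\Rot_\phi$ is nonzero, because $S_6$ is not a multiple of $S_0$. So its rank is at least $d-1$. By compactness in $(t,\phi,p)$, we can fix $\rho_0>0$, independent of $\eps$, so that every $U\in\mathcal U$ gives a continuable coupling for every $p$.

\medskip\noindent\textbf{Step 3: The cost has a ridge at $\theta=\pi$.}
Let $H=S_0^{1/2}e$, which is symmetric positive definite, and let $h_p=\tr H$. Expanding the cost gives
\[
C_p(U)-C_p(I)=2\tr\big(a(I-U_{11})\big)-2\eps^2\tr\big(S_0^{1/2}bU_{12}\big)+2\eps^2\tr\big(H(I-U_{22})\big).
\]
The $j$th row of $U-I$ has squared norm $2(1-U_{jj})$. Hence the first term lies between $\Lambda^{-5}\rho(U)^2$ and $\rho(U)^2$. On $\mathcal U$, the other two terms sum to $2\eps^2h_p(1-\cos\theta(U))+O(\eps^2\rho(U))$. Together with \eqref{eq:U1}, this yields
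\begin{align*}
C_p(U)-C_p(I)&\ge\Lambda^{-5}\rho_0^2-O(\eps^2)&&\text{if }\rho(U)\ge\rho_0,\\
C_p(U)-C_p(I)&\ge4\eps^2h_p-O(\eps^4)&&\text{if }U\in\mathcal W:=\{U\in\mathcal U:\theta(U)=\pi\},\\
C_p(U_1(p))-C_p(I)&=2\eps^2h_p(1-\cos\theta_p)+O(\eps^4).
\end{align*}
Also $C_p(I)\ge W_2^2(P,Q)$. Fix $\eps$ small and put $\beta=3\eps^2\min_ph_p$. In view of \eqref{eq:ends}, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item For all $p$, every $U\in\mathcal U$ is continuable, and $C_p(U)>C_p(U_1(p))$ whenever $\rho(U)\ge\rho_0$.
\item For all $p$, we have $C_p>W_2^2(P,Q)+\beta$ on $\mathcal W$.
\item For $p\in\{0,1\}$, we have $C_p>C_p(U_1(p))$ on $\mathcal W$.
\item The path $p\mapsto\theta(U_1(p))$ has a continuous real representative that starts in $(0,\pi)$ and ends in $(\pi,2\pi)$.
\end{enumerate}
These are open conditions imposed on compact sets. They persist if the path of covariances is replaced by a uniformly close continuous path $(\Sigma_0',\Sigma_1')$, with factors $(\Sigma_i')^{1/2}\Sigma_i^{-1/2}D_\eps E_i$. The rest of the proof uses only (a)--(d).

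\medskip\noindent\textbf{Step 4: Some orbit never descends below the ridge.}
For integers $k\ge1$ and $\tau\in[0,1]$, define $U_{k+\tau}(p)=U_k(p)O_\tau$. Here $O_\tau$ is given by Lemma~\ref{lem:continuation} for the coupling $U_k(p)$. By \eqref{eq:descent} and induction,
\[
C_p(U_{k+\tau}(p))\le C_p(U_k(p))\le C_p(U_1(p)).
\]
By (a), these matrices remain in $\mathcal U$, so the construction never stops. The matrix $U_k(p)$ represents the $k$th iterate. This proves (i).

The map $(\sigma,p)\mapsto U_\sigma(p)$ is continuous on the simply connected strip $[1,\infty)\times[0,1]$. The representative in (d) therefore extends to a continuous real function $\widetilde\theta(\sigma,p)$ that equals $\theta(U_\sigma(p))$ modulo $2\pi$. By (c), $U_\sigma(0)$ and $U_\sigma(1)$ never meet $\mathcal W$. Hence
\[
\widetilde\theta(k,0)<\pi<\widetilde\theta(k,1)\qquad\text{for every }k .
\]
So for each $k$ there is a $p$ with $U_k(p)\in\mathcal W$. By (b), the compact sets
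\[
\{p\in[0,1]:\ C_p(U_k(p))\ge W_2^2(P,Q)+\beta\}
\]
are nonempty. They decrease with $k$, so some $p$ lies in all of them. This is the inequality in (ii).

By \eqref{eq:descent}, the minimal losses are summable. The loss is continuous on the compact set $\mathcal U$, so it vanishes at every limit point. There $K_0=0$, and \eqref{eq:K} shows that $L_0^\top L_1=L_0^\top TL_0$ is symmetric. Thus $T$ is symmetric. It is not optimal, so it is not positive definite. Since $\det T>0$, it has at least two negative eigenvalues. \qed

\section{Proof of Section~\ref{sec:logconcave}}\label{app:logconcave}

Let $v_t$ be the velocity of the first round, and let $\E_{t,x}$ denote expectation given $X_t=x$. For $t<1$, the conditional density of $X_1$ is proportional to $\exp(-V(y)-\|x-ty\|^2/(2(1-t)^2))$. By \cite[Lemmas~D.3 and~D.4]{WXLZ}, $v$ and $Jv$ are continuous on $[0,1]\times\R^d$, $Jv$ is bounded, and for $t<1$,
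\[
v_t(x)=\frac{\E_{t,x}X_1-x}{1-t},\qquad
Jv_t(x)=-\frac I{1-t}+\frac t{(1-t)^3}\Cov(X_1\mid X_t=x).
\]
For a strongly log-concave law $e^{-\Psi}$, the Cram\'er--Rao and Brascamp--Lieb \cite{BL} inequalities state that $(\E\nabla^2\Psi)^{-1}\preceq\Cov\preceq\E(\nabla^2\Psi)^{-1}$. Define
\[
g_t(h)=\frac{t-h(1-t)}{t^2+h(1-t)^2},\qquad \Omega_t=\frac{g_t(m)-g_t(M)}2 ,
\]
and apply $g_t$ to matrices through their spectra. We obtain
\begin{equation}\label{eq:sandwich}
g_t(M)I\preceq g_t\big(\E_{t,x}\nabla^2V(X_1)\big)\preceq Jv_t(x)\preceq\E_{t,x}\,g_t\big(\nabla^2V(X_1)\big)\preceq g_t(m)I .
\end{equation}
For $0<t<1$, the function $g_t$ is strictly decreasing. Moreover $\int_0^1g_t(h)\,\diff t=-\frac12\log h$, so
\begin{equation}\label{eq:total}
\int_0^1\Omega_t\,\diff t=\frac14\log\kappa .
\end{equation}

\subsection{The Angular Upper Bound}\label{app:upper}

\begin{lemma}[Strict angular bound]\label{lem:strict}
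Let $w_t$ be $\Phi_t(x)-\Phi_t(x')$ with $x\ne x'$, or $J\Phi_t(x)h$ with $h\ne0$. For $s<t$, the angle between $w_s$ and $w_t$ is strictly less than $\int_s^t\Omega_r\,\diff r$.
\end{lemma}

\begin{proof}
We have $\dot w_r=A_rw_r$, where $A_r$ is the average of $Jv_r$ over a segment or its value at a point. Let $u=w/\|w\|$. Then
\[
\|\dot u\|^2=\|Au\|^2-\langle u,Au\rangle^2
\]
is the variance of a distribution on $[g_r(M),g_r(m)]$. So $\|\dot u\|\le\Omega_r$. It remains to exclude equality for all $r\in(s,t)$.

Equality at time $r$ requires $u=(e+e')/\sqrt2$, with unit vectors satisfying $Ae=g_r(m)e$ and $Ae'=g_r(M)e'$. The conditional law of $X_1$ has full support. Hence \eqref{eq:sandwich} forces $\nabla^2V(y)e=me$ and $\nabla^2V(y)e'=Me'$ for every $y$.

Let $\Pi$ be the orthogonal projection onto the fixed subspace $\bigcap_y\ker(\nabla^2V(y)-mI)$. Then $\Pi e=e$ and $\Pi e'=0$, so $\|\Pi u\|^2=1/2$ throughout $(s,t)$. But $\dot u=\Omega_r(e-e')/\sqrt2$, so the derivative of $\|\Pi u\|^2$ is $\Omega_r>0$. This is a contradiction.
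\end{proof}

The non-strict bound also proves the claim in Remark~\ref{rmk:scope}. Suppose $m\Sigma_1\preceq\Sigma_0\preceq M\Sigma_1$, and let $\Sigma_t=(1-t)^2\Sigma_0+t^2\Sigma_1$. By \eqref{eq:lyap}, an eigenvector $x$ of $G_t$ has eigenvalue $x^\top\dot\Sigma_tx/(2x^\top\Sigma_tx)\in[g_t(M),g_t(m)]$. So $T^{(1)}$ turns each vector by at most $\frac14\log(M/m)$.

\subsection{Realizing a Prescribed Curve of Hessians}

Fix $d\ge3$ and $\mu\in(m,M)$. We call $\R e_1$ the \emph{axis} and write $E=\operatorname{span}(e_2,e_3)$.

\begin{proposition}[Realization]\label{prop:clock}
Let $H_t$, $t\in[0,1]$, be a smooth path of symmetric operators on $E$, with $mI\prec H_t\prec MI$ and $H_t=\mu I$ for $t$ near $0$ and $1$. There is a $W\in C_c^\infty(\R^d)$ such that the potentials
\[
V_\ell(y)=\frac\mu2\|y\|^2+\ell^2W(y/\ell),\qquad \ell\ge1,
\]
define targets in $\cC_m^M$ with the following properties.
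\begin{enumerate}[label=(\roman*)]
\item The flow preserves the axis. On the axis, $J\Phi_t$ is the direct sum of an operator on $E$ and a positive diagonal matrix.
\item As $\ell\to\infty$, $J\Phi_t(\ell\sqrt\mu\,e_1)|_E$ converges uniformly in $t$ to the solution of $\dot F_t=g_t(H_t)F_t$, $F_0=I$. Likewise, $J\Phi_t(-\ell\sqrt\mu\,e_1)|_E$ converges uniformly to $\exp(\int_0^tg_r(\mu)\,\diff r)I$.
\item For fixed $\ell$, the map $T-\mu^{-1/2}\id$ is bounded, and $JT(x)\to\mu^{-1/2}I$ as $\|x\|\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $q_t=t^2+\mu(1-t)^2$. The clock $\zeta(t)=t/\sqrt{q_t}$ increases from $0$ to $1$ and has positive derivative on $(0,1)$. Define $B(\zeta(t))=H_t-\mu I$, and set $B=0$ outside $[0,1]$. Then $B$ is smooth and compactly supported.

Given $\delta\in(0,1)$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes on $[\delta,\infty)$, and satisfies $|r\chi'(r)|+|r^2\chi''(r)|\le\delta$. A slowly varying function of $\log r$ has these properties. Write $y'=(y_2,\dots,y_d)$ and $y_E=(y_2,y_3)$, and set
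\[
W(y)=\tfrac12\,\chi(\|y'\|)\,y_E^\top B(y_1)\,y_E .
\]
Then $\nabla^2W=\chi(\|y'\|)\diag(0,B(y_1),0)+O(\delta)$ uniformly. For small $\delta$ we therefore have $mI\preceq\nabla^2V_\ell\preceq MI$ for all $\ell$. Fix such a $\delta$. On the axis,
\begin{equation}\label{eq:axis}
\nabla W=0,\qquad\nabla^2W=\diag(0,B(y_1),0).
\end{equation}

(i) The function $W$ is invariant under $y_E\mapsto-y_E$ and under $y_j\mapsto-y_j$ for each $j\ge4$. The flow commutes with these maps, which gives the invariance of the axis and the block structure. The scalar blocks are positive because they start at one and never vanish.

(ii) Integration by parts under the conditional law gives
\begin{equation}\label{eq:velocity}
v_t(x)=g_t(\mu)x-\frac{(1-t)\ell}{q_t}\,\E_{t,x}\nabla W(X_1/\ell).
\end{equation}
Let $x$ be on the axis and $t<1$. By \eqref{eq:axis}, the conditional potential $\Psi$ is minimized at $y^*=tx/q_t$. Strong convexity and another integration by parts give
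\[
m\,\E_{t,x}\|X_1-y^*\|^2\le\E_{t,x}\langle\nabla\Psi(X_1),X_1-y^*\rangle=d .
\]
Since $\nabla W$ is Lipschitz and vanishes at $y^*/\ell$, the last term of \eqref{eq:velocity} is bounded on the axis, uniformly in $\ell$. Also $\exp(\int_0^tg_r(\mu)\,\diff r)=\sqrt{q_t/\mu}$. Hence
\[
\Phi_t(\pm\ell\sqrt\mu\,e_1)=\pm\ell\sqrt{q_t}\,e_1+O(1).
\]
Along these two trajectories, the conditional law of $X_1/\ell$ thus concentrates at $\pm\zeta(t)e_1$.

By \eqref{eq:axis}, the two inner bounds in \eqref{eq:sandwich} have the same limit. Consequently $Jv_t|_E$ tends to $g_t(H_t)$ along the first trajectory and to $g_t(\mu)I$ along the second. The convergence holds for each $t<1$ and is bounded. Gr\"onwall's inequality gives (ii).

(iii) For fixed $\ell$, the last term of \eqref{eq:velocity} is bounded on $\R^d$. So $\Phi_t(x)-\sqrt{q_t/\mu}\,x$ is bounded. Fix $t\in(0,1)$ and let $\|x\|\to\infty$. Given $X_t=\Phi_t(x)$, the mean of $X_1$ tends to infinity while its covariance stays bounded. The conditional mass of the support of $W(\cdot/\ell)$ therefore tends to zero. By \eqref{eq:sandwich}, $Jv_t(\Phi_t(x))\to g_t(\mu)I$, and Gr\"onwall's inequality applies again.
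\end{proof}

We now choose Hessians that turn one vector at the largest possible speed. Fix $\alpha\in(0,\frac14\log\kappa)$. By \eqref{eq:total}, there are smooth functions $m<h_t^-\le\mu\le h_t^+<M$, equal to $\mu$ near $0$ and $1$, such that
\[
\alpha_t=\frac12\int_0^t\big(g_r(h_r^-)-g_r(h_r^+)\big)\,\diff r
\]
satisfies $\alpha_1=\alpha$. Let $H_t$ have eigenvalue $h_t^-$ in the direction of angle $\alpha_t+\pi/4$, and eigenvalue $h_t^+$ in the direction of angle $\alpha_t-\pi/4$. Writing $\bar g_t=\frac12(g_t(h_t^-)+g_t(h_t^+))$, we have
\[
g_t(H_t)=\bar g_tI+\dot\alpha_t\,\Rot_{\alpha_t}\begin{pmatrix}0&1\\1&0\end{pmatrix}\Rot_{-\alpha_t}.
\]
Differentiation shows that the limit in Proposition~\ref{prop:clock}(ii) is
\begin{equation}\label{eq:F}
F_t=\exp\Big(\int_0^t\bar g_r\,\diff r\Big)\,\Rot_{\alpha_t}\begin{pmatrix}1&2\alpha_t\\0&1\end{pmatrix}.
\end{equation}
In particular, $F_te_2$ turns through the total angle $\alpha$.

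\subsection{Proof of Theorem~\ref{thm:windows}}

Let $K=\lceil(\log\kappa)/4\pi\rceil$. By \eqref{eq:total}, we can divide $[0,1]$ into $K$ windows with $\int\Omega\le\pi$ on each. By Lemma~\ref{lem:strict}, no difference of trajectories and no tangent vector is carried to a negative multiple of itself across such a window. Each window is thus straight, and $\nu(Q)\le K$.

For the lower bound we may assume $K\ge2$. Choose $\alpha>(K-1)\pi$ in \eqref{eq:F}. For $x$ on the axis and $h\in E\setminus\{0\}$, let $\Delta_{s,t}(x,h)$ be the increment over $[s,t]$ of a continuous polar angle of $r\mapsto J\Phi_r(x)h$. By Proposition~\ref{prop:clock}, we can fix $\ell$ so large that
\[
\Delta_{0,1}(\ell\sqrt\mu\,e_1,e_2)>(K-1)\pi,\qquad
\Delta_{s,t}(-\ell\sqrt\mu\,e_1,e_2)<\pi\quad\text{for all }s<t .
\]
Any division into at most $K-1$ windows contains a window with $\Delta_{s,t}(\ell\sqrt\mu\,e_1,e_2)>\pi$. By continuity along the axis, $\Delta_{s,t}(x,e_2)=\pi$ for some $x$. The Jacobian of $\Phi_t\circ\Phi_s^{-1}$ at $\Phi_s(x)$ then has a negative eigenvalue. This window is not straight, so $\nu(Q)\ge K$.

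If $\kappa\le e^{2\pi}$, Lemma~\ref{lem:strict} shows that the angle between $x-x'$ and $T(x)-T(x')$ is less than $\pi/2$. Thus $T$ is monotone. If $\kappa>e^{2\pi}$, choose $\alpha\in(\pi/2,\pi)$. Then $\langle e_2,JT(\ell\sqrt\mu\,e_1)e_2\rangle<0$ for large $\ell$, so $T$ is not monotone. \qed

\subsection{Proof of Theorem~\ref{thm:caustic}}

Since $\kappa>e^{4\pi}$, we may choose $\alpha\in(\pi,3\pi/2)$ in \eqref{eq:F}. Then
\[
\frac{\tr F_1}{\sqrt{\det F_1}}=2\cos\alpha+2\alpha\sin\alpha<-2 ,
\]
because the middle expression equals $-2$ at $\pi$ and has derivative $2\alpha\cos\alpha<0$. Fix $\ell$ so large that $JT(x_0)|_E$ has two distinct negative eigenvalues at $x_0=\ell\sqrt\mu\,e_1$. By Proposition~\ref{prop:clock}(i), $\det JT_r(x_0)<0$ for some $r\in(0,1)$. By Proposition~\ref{prop:clock}(iii), every $T_t$ is a bounded perturbation of a positive multiple of the identity. So every $T_t$ is proper and has degree one.

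(i) By Sard's theorem, $T_r$ has a regular value $z$ with a preimage $x$ at which the Jacobian determinant is negative. Since the degree is one, $z$ has a second preimage $x'$. The displacements $T(x)-x=(z-x)/r$ and $T(x')-x'=(z-x')/r$ differ.

By the inverse function theorem, both preimages persist for all $(t,z')$ near $(r,z)$. As $P$ has a positive density, the conditional variance of $T(X_0)-X_0$ given $T_t(X_0)$ has positive expectation for all $t$ near $r$. Hence the infimum of \eqref{eq:loss} is positive.

(ii) The set $\{(t,x):\det JT_t(x)=0\}$ is nonempty, and it is compact by Proposition~\ref{prop:clock}(iii). Choose a point $(t_*,x_*)$ in it with $t_*>0$ minimal. For $t<t_*$, the map $T_t$ is a proper local diffeomorphism of $\R^d$, and hence a diffeomorphism. So $(T_t)_\#P$ has a continuous density.

Suppose that a field $u$ as in (ii) exists. For some $t<t_*$ close to $t_*$, its backward flow from time $t_*$ to time $t$ is Lipschitz on a small ball around $T_{t_*}(x_*)$. It follows that
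\[
(T_{t_*})_\#P(S)\le C\operatorname{Leb}(S)
\]
for all compact subsets $S$ of that ball. Now let $S$ be the image under $T_{t_*}$ of the closed ball of radius $\eta$ around $x_*$. Its mass is at least a constant multiple of $\eta^d$. Its volume is $o(\eta^d)$, because $\det JT_{t_*}(x_*)=0$. Letting $\eta\to0$ gives a contradiction. \qed

\end{document}
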